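# The price of smoothing: exact-oracle complexity of benign nonconvexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing can turn a function with many local minima into a $\mu$-strongly convex one. Vardhan and Stich (2022) showed that perturbed SGD then minimizes the smoothed function at the stochastic rate $\sigma^2/(\mu\epsilon)$. When gradients are exact, however, the variance $\sigma^2$ is created by the algorithm itself. Stochastic lower bounds do not apply, and one may hope to remove this term.

We determine how far that is possible. Consider Gaussian smoothing of radius $\zeta$, a well-conditioned smoothed function, and an at least logarithmic dimension $d$. The optimal number of exact value and gradient queries is, up to logarithmic factors,
$$
\min\Big\{\frac{\sigma^2}{\mu\epsilon},\; d+\frac{d\,\sigma^2\zeta^2}{\epsilon^2}\Big\}.
$$
Thus perturbed SGD is optimal among all randomized algorithms outside an explicit window of accuracies. Inside the window, a method that ignores gradients is polynomially faster and optimal. We also show that the linear rate of perturbed SGD under state-dependent smoothing is optimal up to a constant, even with exact Hessians.

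## 1 Introduction

Many objectives in machine learning look convex from a distance and rugged up close. A common model is
$$
\min_{x\in\mathbb R^d}\big[f(x)=g(x)+h(x)\big], \tag{1}
$$
where $g$ is well behaved, $h$ creates local minima, and only the sum can be evaluated. Vardhan and Stich (2022) study the case where averaging over a random perturbation $u$ essentially removes $h$. Their method, *perturbed SGD*, steps along $-\nabla f(x-u)$. For a well-conditioned, $\mu$-strongly convex $g$, it reaches accuracy $\epsilon$ in
$$
\tilde O\Big((M+1)\log\frac1\epsilon+\frac{\sigma^2}{\mu\epsilon}\Big) \tag{2}
$$
steps. Here $\sigma^2$ and $M$ are the additive and relative variance of the perturbed gradient.

Both terms are familiar from stochastic optimization, where the oracle imposes the noise. In (2) they persist when the oracle is exact. The function $f$ is then fixed and smooth, and an algorithm is free to correlate its queries, follow the local slope, or cancel $h$ by quadrature. Vardhan and Stich suggest developing momentum and variance-reduced methods for this hidden structure. We ask how much *any* method can gain.

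**Contributions.**

- We determine the exact-oracle complexity under Gaussian smoothing up to logarithmic factors (Theorem 6.1). The term $\sigma^2/(\mu\epsilon)$ is necessary up to a constant when $d\ge\sigma^2/(\mu\epsilon)$. At high accuracy it is necessary already in logarithmic dimension.
- We identify the only window in which this term can be improved polynomially, $d\mu\zeta^2\ll\epsilon\ll\sigma^2/(\mu d)$. There we give a near-optimal method that uses only function values.
- We show that benign nonconvexity rules out acceleration. Globally minimizing an $L$-smooth $f$ in this class to accuracy $2L\zeta^2$ takes $\tilde\Theta(\min\{d,L/\mu\})$ queries (Corollary 6.2).
- We show that the term $M\log(1/\epsilon)$ is also necessary, on functions where perturbed SGD converges linearly to the exact global minimizer (Theorem 6.3).

## 2 Related Works

| Class | Oracle | Reference | Queries |
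|---|---|---|---|
| Strongly convex | Gradients with fresh noise | Nemirovski and Yudin (1983) | $\Omega(\sigma^2/(\mu\epsilon))$ |
| Quadratics, condition number $\kappa$ | Exact gradients | Simchowitz (2018) | $\Omega(\sqrt\kappa)$ |
| Well conditioned after smoothing | Gradients | Vardhan and Stich (2022) | $\tilde O(\sigma^2/(\mu\epsilon))$ |
| Well conditioned after smoothing | Exact values and gradients | **This paper** | $\tilde\Theta(\min\{\sigma^2/(\mu\epsilon),\,d+d\sigma^2\zeta^2/\epsilon^2\})$ |

**Non-convex smoothing:** Hazan et al. (2016), Kleinberg et al. (2018) and Yi et al. (2026) also prove convergence on landscapes that become convex-like after smoothing. These are upper bounds. We know of no earlier matching lower bound for exact oracles.

**Lower bounds in optimization:** Stochastic lower bounds draw new noise at every query, which a fixed smooth function cannot do. Exact-oracle bounds for quadratics or Polyak–Łojasiewicz functions (Yue et al., 2023) rely on ill-conditioning, whereas our $g$ has condition number at most 2. Kornowski (2026) shows that deterministic smoothing of nonsmooth functions is exponentially expensive. Our bounds cover randomized algorithms and smooth functions.

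**Quadrature:** Classical Monte Carlo lower bounds (Bakhvalov, 1959) have dimension-dependent constants. We rely instead on Vybíral's (2020) variant of the Schur product theorem, which Hinrichs et al. (2021) applied to quadrature in Hilbert spaces. Lemma A.1 extends Vybíral's Theorem 7 to derivative data, by a rank argument in the spirit of Khare (2021). Our main new step turns it into bounds on the Fisher information of adaptive queries.

**Random landscapes:** A quadratic plus an isotropic Gaussian field is a standard model in statistical physics (Fyodorov, 2004). Benning and Döring (2026) describe gradient span algorithms on such fields as $d\to\infty$. We need no span restriction, and the number of queries may far exceed $d$.

**Zeroth-order methods:** Our upper bound uses the spherical gradient estimator (Flaxman et al., 2005; Shamir, 2017) with a second perturbation, as in Duchi et al. (2015). Shamir (2013) proved the bound $\Omega(d^2\nu^2/\epsilon^2)$ for function values with independent noise of variance $\nu^2$. Our last term is this rate with $\nu^2=\sigma^2\zeta^2/d$, although our oracle is noiseless and also returns gradients.

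## 3 Notation

Norms are Euclidean or operator norms. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $g^\star=\min g$ and
$$
\|Z\|_{C^2}=\sup_x\max\{|Z(x)|,\|\nabla Z(x)\|,\|\nabla^2Z(x)\|\}.
$$
The letters $c,C$ denote positive universal constants that may change between occurrences.

An *algorithm* is any measurable, randomized, adaptive procedure that knows the parameters of the class. A *query* at any $x\in\mathbb R^d$ returns $f(x)$ and $\nabla f(x)$ exactly.

## 4 Perturbed SGD and a Two-Radius Method

**Standard approach.** Given a zero-mean smoothing distribution $\mathcal U$, perturbed SGD iterates
$$
x_{t+1}=x_t-\gamma_t\nabla f(x_t-u_t),\qquad u_t\sim\mathcal U.
$$

**Our approach.** Under Gaussian smoothing of radius $\zeta$, gradient fluctuations of size $\sigma$ cause value fluctuations of only $\sigma\zeta/\sqrt d$. A finite difference over a long baseline can therefore be less noisy than an exact gradient.

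> **Algorithm 1 (two-radius method).** Input: a radius $r\ge\zeta$ and stepsizes $\gamma_t$. Start at $x_0=0$ and repeat:
> 1. Independently draw $\theta$ uniformly from the unit sphere and $u,u'\sim\mathcal U$.
> 2. Set $V_t=\frac d{2r}\big(f(x_t+r\theta-u)-f(x_t-r\theta-u')\big)\theta$.
> 3. Set $x_{t+1}=x_t-\gamma_tV_t$.

We will show that the better of these two methods is near-optimal.

## 5 Setting and Assumptions

### 5.1 Smoothing

Let $f_{\mathcal U}(x)=\mathbb E_{u\sim\mathcal U}f(x-u)$. When the distribution depends on the point, $\nabla f_{\mathcal U(x)}(x)$ means $\mathbb E_{u\sim\mathcal U(x)}\nabla f(x-u)$.

### 5.2 Main Assumptions

The following are the two assumptions of Vardhan and Stich, without data noise.

**Assumption 5.1 (Noise).** For all $x$,
$$
\mathbb E\|\nabla f(x-u)-\nabla f_{\mathcal U(x)}(x)\|^2\le\sigma^2+M\|\nabla f_{\mathcal U(x)}(x)\|^2 .
$$

**Assumption 5.2 (Structure).** There are a smooth $g$ and $m<1$ such that, for all $x$,
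$$
\|\nabla f_{\mathcal U(x)}(x)-\nabla g(x)\|^2\le\Delta+m\|\nabla g(x)\|^2 .
$$

We first study their most favorable case, a fixed $\mathcal U$ with $M=m=\Delta=0$. Let $\mathcal F_\sigma$ consist of the $L$-smooth functions $f$ such that:

- $g=f_{\mathcal U}$ is $\mu$-strongly convex and $2\mu$-smooth;
- $g(0)-g^\star\le\mathcal G_0$;
- Assumption 5.1 holds with $M=0$.

Let $N(\epsilon)$ be the least $N\ge1$ for which some algorithm with $N$ queries achieves $g(\hat x)-g^\star\le\epsilon$ with probability at least $2/3$ on every $f\in\mathcal F_\sigma$.

### 5.3 Illustrative Example

Smoothing noise can sometimes be removed completely. If $f(x)=\frac\mu2\|x-x^\star\|^2+a\sum_i\cos(bx_i)$, then adding the gradients at $0$ and at $\frac\pi b(1,\dots,1)$ reveals $x^\star$.

A hard instance must defeat every such cancellation. In suitable units, ours is
$$
f(x)=\tfrac34\|x\|^2+\phi(x)\big(\phi(x)\langle v,x\rangle+A\,H(x)\big). \tag{3}
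$$
Here $v$ is a hidden vector, $H$ is a Gaussian field with covariance $e^{-\|x-y\|^2/2}$, and $\phi$ is a wide Gaussian envelope. Smoothing all but removes $H$, leaving a minimizer near $-\frac23v$. The second factor $\phi$ prevents distant queries from exposing $v$.

## 6 Complexity Analysis

Proofs are in Appendix B, which also extends the lower bound to other smoothing distributions. Throughout,
$$
\Lambda=\log\big(L/\mu+L\zeta^2/\epsilon\big).
$$

### 6.1 Complexity under Gaussian Smoothing

**Theorem 6.1.** Let $\mathcal U=\mathcal N(0,\frac{\zeta^2}dI)$, $L\ge4\mu$, $d\ge C\Lambda$ and $\mathcal G_0\ge C\epsilon$. If $4\mu\zeta\le\sigma\le L\zeta/(C\Lambda)$, then
$$
c\min\Big\{\frac{\sigma^2}{\mu\epsilon},\ d+\frac{d\sigma^2\zeta^2}{\Lambda\epsilon^2}\Big\}
\le N(\epsilon)\le
C\min\Big\{\log\frac{\mathcal G_0}\epsilon+\frac{\sigma^2}{\mu\epsilon},\ d\log\frac{\mathcal G_0}\epsilon+\frac{d\sigma^2\zeta^2}{\epsilon^2}\Big\}.
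$$
The upper bound holds for every $\sigma$.

The condition on $\sigma$ excludes little. The variance is at most $L^2\zeta^2$ by smoothness, and at least $\mu^2\zeta^2$ by Gaussian integration by parts.

If $d\ge\sigma/(\mu\zeta)$, perturbed SGD is near-optimal at every accuracy covered by the theorem. Otherwise there are four phases, listed here without logarithms.

| Accuracy | Complexity | Optimal method |
|---|---|---|
| $\epsilon\ge\sigma^2/(\mu d)$ | $1+\sigma^2/(\mu\epsilon)$ | Perturbed SGD |
| $\sigma\zeta\le\epsilon\le\sigma^2/(\mu d)$ | $d$ | Algorithm 1 |
| $d\mu\zeta^2\le\epsilon\le\sigma\zeta$ | $d\sigma^2\zeta^2/\epsilon^2$ | Algorithm 1 |
| $\epsilon\le d\mu\zeta^2$ | $\sigma^2/(\mu\epsilon)$ | Perturbed SGD |

### 6.2 Global Minimization

Taking $\sigma=L\zeta$ removes the variance restriction from the class.

**Corollary 6.2.** Let $\mathcal U,L,d,\mathcal G_0$ be as in Theorem 6.1, let $\sigma=L\zeta$, and put
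$$
\Phi=\min\Big\{\frac{L^2\zeta^2}{\mu\epsilon},\ d+\frac{dL^2\zeta^4}{\epsilon^2}\Big\}.
$$
Then $c\,\Phi/\Lambda^3\le N(\epsilon)\le C(1+\Phi)\log(\mathcal G_0/\epsilon)$. For $\epsilon\ge2L\zeta^2$, the same bounds hold for finding $\hat x$ with $f(\hat x)-f^\star\le\epsilon$, and the lower bound holds even if queries also return $\nabla^2f$.

At $\epsilon=2L\zeta^2$ the complexity is $\tilde\Theta(\min\{d,L/\mu\})$. The rate $\sqrt{L/\mu}$ of convex optimization is unattainable in high dimension, even for Newton-type methods.

### 6.3 Optimality of the Linear Rate

With state-dependent smoothing one can have $\sigma=\Delta=0$, and (2) becomes a linear rate.

**Theorem 6.3.** Let $M\ge C$, $\mathcal G_0\ge C\epsilon$ and $d\ge M\log(\mathcal G_0/\epsilon)$. Suppose that a query returns $f(x)$, $\nabla f(x)$, $\nabla^2f(x)$ and the distribution $\mathcal U(x)$. For every algorithm with at most $cM\log(\mathcal G_0/\epsilon)$ queries, there are $f$, $g$ and zero-mean distributions $\mathcal U(x)$ such that:

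1. $g-g^\star=\frac\mu2\|x-x^\star\|^2$ and $g(0)-g^\star\le\mathcal G_0$;
2. $f$ is $(\mu M\log M)$-smooth and $|f-g|\le\frac12(g-g^\star)$, so $x^\star$ is its global minimizer;
3. Assumptions 5.1 and 5.2 hold with this $M$, with $\sigma=\Delta=0$ and $m=\frac14$;
4. the output satisfies $f(\hat x)-f^\star\le\epsilon$ with probability at most $de^{-d/2}$.

By Theorem 6.2 of Vardhan and Stich, perturbed SGD solves all these instances in $O(M\log(\mathcal G_0/\epsilon))$ steps.

### 6.4 Insights

A linear combination of values and gradients of $H$ at $N$ points corresponds, in frequency space, to an exponential sum with $N$ terms. To cancel $H$ and keep the signal, this sum must be large near frequency zero and small at typical frequencies. Lemma A.1 limits the squared ratio to $O(N)$, wherever the points lie. Independent sampling already achieves $N$.

The signal enters the gradients with size $\|v\|$, and the values with size $\|v\|$ times the width of the envelope. These two channels produce the two branches of the minimum.

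## 7 Discussion and Outlook

For a well-conditioned hidden function, neither term of (2) can be improved in high dimension. Progress by momentum or variance reduction requires more structure on $h$ than Assumptions 5.1 and 5.2 provide.

Some questions remain. The term $d\sigma^2\zeta^2/\epsilon^2$ is determined only up to the factor $\Lambda$. We do not treat $d\ll\Lambda$, where higher-order quadrature can help. Finally, the lower bounds apply to classes that allow ill-conditioned $g$, but they do not determine the dependence on its condition number.

## A Technical Tools

Let $H$ be the centered Gaussian field on $\mathbb R^d$ with covariance
$$
e^{-\|x-y\|^2/2}=\mathbb Ee^{\mathrm i\langle\omega,x-y\rangle},\qquad\omega\sim\mathcal N(0,I).
$$
Its paths are smooth. By stationarity and Borel–Cantelli, each of its derivatives grows at most polynomially. For $\rho\in[1,\infty]$ put
$$
\phi(x)=e^{-\|x\|^2/(2\rho^2)}=\mathbb Ee^{\mathrm i\langle\eta,x\rangle},\quad \eta\sim\mathcal N(0,\rho^{-2}I),\qquad\psi_w(x)=\phi(x)\langle w,x\rangle .
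$$

### A.1 On Exponential Sums

**Lemma A.1.** Let $p(\omega)=\sum_{j=1}^N(a_j+b_j^\top\omega)e^{\mathrm i\langle\omega,x_j\rangle}$ with $a_j\in\mathbb C$, $b_j\in\mathbb C^d$ and $x_j\in\mathbb R^d$. For every $z\in\mathbb R^d$ and every centered Gaussian vector $\theta$,
$$
|p(z)|^2\le2N\,\mathbb E|p(z+\theta)|^2 .
$$
In particular, $|p(z)|^2\le2\sqrt2\,Ne^{\|z\|^2}\,\mathbb E|p(\omega)|^2$ for $\omega\sim\mathcal N(0,I)$.

*Proof.* Take i.i.d. Gaussian vectors $\xi_1,\dots,\xi_n$ with $\xi_1-\xi_2$ distributed as $\theta$. Form the matrix $P_{kl}=p(z+\xi_k-\xi_l)$. Each term of $p$ contributes rank at most 2, so $|\operatorname{tr}P|^2\le2N\|P\|_F^2$. Taking expectations gives
$$
n^2|p(z)|^2\le2N\big(n|p(z)|^2+n(n-1)\mathbb E|p(z+\theta)|^2\big).
$$
Divide by $n^2$ and let $n\to\infty$.

For the second claim, give $\theta$ variance $\frac12$ along $z$ and variance 1 in the orthogonal directions. The density of $z+\theta$ relative to $\mathcal N(0,I)$ is then at most $\sup_t\sqrt2e^{-(t-\|z\|)^2+t^2/2}=\sqrt2e^{\|z\|^2}$. ∎

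### A.2 Information in Exact Queries

Fix distinct points $x_1,\dots,x_N$ and an order $s\in\{1,2\}$. Let $\mathcal T\varphi$ list the distinct partial derivatives of $\varphi$ of orders $0,\dots,s$ at these points.

For a real linear combination $T$ of these functionals, let $p_T(\omega)=T(e^{\mathrm i\langle\omega,\cdot\rangle})$. Then
$$
\operatorname{Cov}(TH,T'H)=\mathbb E\,p_T(\omega)\overline{p_{T'}(\omega)}.
$$
Exponentials with distinct frequencies are linearly independent over the polynomials, so $\Sigma=\operatorname{Cov}(\mathcal TH)$ is invertible. Define the *information matrix* $J$ by
$$
w^\top Jw=(\mathcal T\psi_w)^\top\Sigma^{-1}\mathcal T\psi_w=\sup_{T\ne0}\frac{(T\psi_w)^2}{\mathbb E|p_T(\omega)|^2}.
$$

**Lemma A.2.**

(a) For $s\in\{1,2\}$, every unit vector $w$ orthogonal to all $x_j$ satisfies $w^\top Jw\le2N$.

(b) For $s=1$ and $4d\le\rho^2<\infty$, we have $\operatorname{tr}J\le4N\rho^2$.

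*Proof.* (a) Write $\omega=tw+\omega'$, where a prime denotes projection onto $w^\perp$. The exponentials in $p_T$ do not depend on $t$. Hence
$$
p_T(\omega)=p_0(\omega')+tp_1(\omega')+t^2p_2(\omega'),
$$
and $p_1$ has the form required by Lemma A.1. The odd and even parts in $t$ are orthogonal, so $\mathbb E|p_T(\omega)|^2\ge\mathbb E|p_1(\omega')|^2$.

The representation of $\phi$ gives $T\psi_w=-\mathrm i\,\mathbb E\,\partial_wp_T(\eta)=-\mathrm i\,\mathbb Ep_1(\eta')$. Apply Lemma A.1 at $z=\eta'$, with $\theta$ of covariance $(1-\rho^{-2})I$ on $w^\perp$. Since $\eta'+\theta$ is distributed as $\omega'$,
$$
(T\psi_w)^2\le\mathbb E|p_1(\eta')|^2\le2N\,\mathbb E|p_1(\omega')|^2\le2N\,\mathbb E|p_T(\omega)|^2 .
$$

(b) Choose a basis $T_k$ of the functionals whose symbols $p_k$ are orthonormal. Then $w^\top Jw=\sum_k(T_k\psi_w)^2$.

Put $S(z)=\sum_k|p_k(z)|^2$. The sum $p=\sum_k\overline{p_k(z)}\,p_k$ satisfies $p(z)=\mathbb E|p(\omega)|^2=S(z)$. Lemma A.1 therefore gives $S(z)\le2\sqrt2Ne^{\|z\|^2}$.

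For a coordinate vector $e_l$ we have $\psi_{e_l}=-\rho^2\partial_l\phi$, so $T_k\psi_{e_l}=-\mathrm i\rho\,\mathbb E[\rho\eta_l\,p_k(\eta)]$. The variables $\rho\eta_l$ are orthonormal. By Bessel's inequality,
$$
\operatorname{tr}J=\sum_{k,l}(T_k\psi_{e_l})^2\le\rho^2\,\mathbb ES(\eta)\le2\sqrt2N\rho^2(1-2/\rho^2)^{-d/2}\le4N\rho^2 .
$$
The last step uses $(1-\frac1{2d})^d\ge\frac12$. ∎

The next lemma is standard; see Traub et al. (1988) for adaptive Gaussian observations.

**Lemma A.3.**

(a) Let $v$ be Gaussian with precision matrix $P_0$, independent of $H$. Suppose a deterministic algorithm makes adaptive queries of order $s$ to $\psi_v+AH$. Given the transcript, $v$ is Gaussian with precision $P_0+A^{-2}J$, where $J$ is the information matrix of the queried points. With several independent fields, the terms $A^{-2}J$ add.

(b) Suppose the precision matrix of a Gaussian law has at least $d/2$ eigenvalues at most $2d/R^2$. Then every ball of radius $R/10$ has mass at most $e^{-d/2}$.

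*Proof.* (a) Discard repeated observations and fix $v$. Given the first $t$ answers, the next query point is a constant. By induction, the conditional law of $H$ is the same as if the points had been fixed in advance.

Multiplying conditional densities, the density of a transcript $y$ is the $\mathcal N(\mathcal T\psi_v,A^2\Sigma)$ density at $y$, with the points determined by $y$. As a function of $v$, its logarithm is $-v^\top Jv/(2A^2)$ plus an affine term. Bayes' rule gives the claim. Independent fields contribute separate factors.

(b) Project onto the $k\ge d/2$ corresponding eigenvectors. The projected density is at most $(\pi R^2/d)^{-k/2}$. A $k$-dimensional ball of radius $R/10$ has volume at most $(2\pi e/k)^{k/2}(R/10)^k$. The product is at most $(4e/100)^{k/2}\le e^{-k}$. ∎

### A.3 Size of the Random Field

We use two results on separable centered Gaussian processes with variances at most $s^2$ (Adler and Taylor, 2007).

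- *Dudley's bound:* $\mathbb E\sup|X|\le Cs+C\int_0^{2s}\sqrt{\log\mathsf N(r)}\,dr$, where $\mathsf N(r)$ is the covering number in the $L^2$ metric.
- *Borell–TIS:* $\sup|X|$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2s^2)}$.

Below, $D$ denotes a directional derivative of order between 0 and 3 along unit vectors.

**Lemma A.4.** Let $2\le\rho<\infty$. Let $\varphi$ be a Schwartz function with $|D\varphi|\le C\sqrt\phi$ for all such $D$, for example $\varphi=\phi$. Put $Z=\varphi H$. Let $u,u'\sim\mathcal U$ be independent with $\mathbb E\|u\|^2\le\rho^2$, and set
$$
\alpha=\big(\mathbb Ee^{-\|u-u'\|^2/4}\big)^{1/8}.
$$
With probability at least $1-3e^{-d}$:

1. $\|Z\|_{C^2}\le C\sqrt{d\log\rho}$;
2. $\|Z_{\mathcal U}\|_{C^2}\le C\alpha\sqrt{d\log\rho}$;
3. $\sup_x\big(\mathbb E_u\|\nabla Z(x-u)\|^2\big)^{1/2}\le C\sqrt d\,(1+\alpha\sqrt{\log\rho})$.

*Proof.* Differentiating the covariance and applying Leibniz's rule gives
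$$
|\operatorname{Cov}(DZ(x),D'Z(y))|\le C\sqrt{\phi(x)\phi(y)}\,e^{-\|x-y\|^2/4}.
$$
Let $\mathbb Ea(u)^2\le1$, and let the derivative $D_u$ depend on $u$. Two applications of Cauchy–Schwarz give
$$
\begin{aligned}
\operatorname{Var}\big(\mathbb E_u[a(u)D_uZ(x-u)]\big)
&\le C\big(\mathbb E[\phi(x-u)\phi(x-u')e^{-\|u-u'\|^2/2}]\big)^{1/2}\\
&\le C\alpha^2\big(\mathbb E\phi(x-u)^2\big)^{1/2}\le\frac{C\alpha^2}{1+\|x\|/\rho}.
\end{aligned}\tag{4}
$$
The last step uses $\phi\le1$ and $\Pr(\|u\|>\|x\|/2)\le4\rho^2/\|x\|^2$.

Let $S_0=\{\|x\|\le2\rho\}$ and $S_j=\{2^j\rho\le\|x\|\le2^{j+1}\rho\}$ for $j\ge1$. Within distance 1 of $S_j$, the standard deviation in (4) is at most $s_j=C2^{-j/2}\alpha$.

*Claims 1 and 2.* For $i\le2$, consider the process $\partial_w^iZ_{\mathcal U}(x)$, indexed by $x\in S_j$ and unit vectors $w$. Its $L^2$ increments are at most $2s_j(\|x-x'\|+\|w-w'\|)$. This follows by integrating along the segment when $\|x-x'\|\le1$, and is trivial otherwise.

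The covering number at radius $ts_j$, for $t\le2$, is therefore at most $(C2^j\rho/t)^{2d}$. Dudley's bound gives an expected supremum of at most $Cs_j\sqrt{d\log(2^j\rho)}$. Summing over $j$ and applying Borell–TIS proves claim 2, with failure probability $e^{-d}$. Claim 1 is the special case $u\equiv0$.

*Claim 3.* Let $\Theta(x)=(\mathbb E_u\|\nabla Z(x-u)\|^2)^{1/2}$. Its mean is at most $C\sqrt d$. By duality in $L^2(\mathcal U;\mathbb R^d)$, it is a supremum of variables of the form in (4). For $x\in S_j$, Borell–TIS gives
$$
\Pr\big(\Theta(x)>C\sqrt d+t\alpha\big)\le e^{-c2^jt^2}.
$$
Each $S_j$ has a $(1/\rho)$-net with at most $(2^{j+3}\rho^2)^d$ points. For $t=C\sqrt{d\log\rho}$, the union bound over all these nets is at most $e^{-d}$. By claim 1, $\Theta$ is $C\sqrt{d\log\rho}$-Lipschitz. Passing from the nets to all points thus adds at most $C\sqrt d$. ∎

## B Deferred Proofs

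### B.1 Lower Bound for General Smoothing Distributions

**Extended Theorem B.1.** There is a universal constant $C_0$ with the following property. Let $d\ge C_0$, $L\ge4\mu$ and $\mathcal G_0\ge C_0\epsilon$. Let $\mathcal U$ be any zero-mean distribution with $\mathbb E\|u\|^2\le\zeta^2$. Suppose $\ell\in(0,\zeta]$ and $\tau>0$ satisfy
$$
\mathbb Ee^{-\|u-u'\|^2/(4\ell^2)}\le e^{-C_0\Lambda},\qquad\tau\le\frac{L\ell}{C_0\sqrt\Lambda}, \tag{5}
$$
where $u,u'\sim\mathcal U$ are independent. Suppose also that
$$
1\le N\le\frac1{C_0}\min\Big\{\frac{\tau^2}{\mu\epsilon},\ d+\frac{d\tau^2\ell^2}{\epsilon(\epsilon+\mu\zeta^2)}\Big\}. \tag{6}
$$
Then every algorithm with $N$ queries succeeds with probability at most $2e^{-d/2}$ on some $f\in\mathcal F_{\tau+2\mu\zeta}$. If $N\le d/2$, this remains true when queries also return Hessians.

*Proof.* Replacing $f(x)$ by $f(\ell x)/(\mu\ell^2)$, we may assume $\ell=\mu=1$. Then $\zeta\ge1$ and $\epsilon\le\tau^2\le L^2$. Since $L\le e^\Lambda$ and $L^2\zeta^2/\epsilon\le e^{2\Lambda}$, it follows that
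$$
\epsilon,\ \zeta^2,\ L^2/\epsilon,\ N\ \le\ e^{2\Lambda}. \tag{7}
$$

**Construction.** We choose a large constant $C_1\ge2$ first, and $C_0$ afterwards. Put
$$
\delta=10^{-3},\quad R=\frac{\sqrt{2\epsilon}}\delta,\quad A=\frac\tau{C_1\sqrt d},\quad
\rho=\begin{cases}C_1(R+\zeta),&N\le d/2,\\ C_1(R+\zeta+\sqrt d),&N>d/2.\end{cases}
$$
By (7), $\log\rho\le C\Lambda$ in both cases. Draw $v\sim\mathcal N(0,\frac{R^2}dI)$ independently of $H$, and define $f$ by (3). Thus
$$
f=\tfrac34\|x\|^2+q+h,\qquad q=\phi^2\langle v,x\rangle,\qquad h=A\phi H.
$$

**Membership in the class.** Let $E$ be the event that $\|v\|\le2R$ and that the conclusions of Lemma A.4 hold for $\varphi=\phi$. Then $\Pr(E)\ge1-4e^{-d/2}\ge\frac12$. We work on $E$.

Direct differentiation gives $\nabla q(0)=v$ and $\|\nabla^2q\|\le CR/\rho$. For large $C_1$, therefore,
$$
\|\nabla^2q\|\le\delta,\qquad\|\nabla q_{\mathcal U}(0)-v\|\le CR\zeta/\rho\le\delta R .
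$$
By (5), $\alpha\le e^{-C_0\Lambda/8}$. Also $\tau\le e^\Lambda\min\{1,R\}$, by (7). For large $C_1$ and then large $C_0$, Lemma A.4 gives
$$
\|h\|_{C^2}\le L/2,\qquad\|h_{\mathcal U}\|_{C^2}\le\delta\min\{1,R\},\qquad\sup_x\mathbb E_u\|\nabla h(x-u)\|^2\le\tau^2 .
$$
The function $f-h$ is 2-smooth. Hence $f$ is $L$-smooth, and the standard deviation of $\nabla f(x-u)$ is at most $2\zeta+\tau$. Moreover, $g=f_{\mathcal U}$ satisfies
$$
\|\nabla^2g-\tfrac32I\|\le2\delta,\qquad\|\nabla g(0)-v\|\le2\delta R. \tag{8}
$$
In particular $\|\nabla g(0)\|\le3R$ and $g(0)-g^\star\le\frac92R^2\le\mathcal G_0$. So $f\in\mathcal F_{\tau+2\zeta}$.

**Optimization reveals $v$.** The minimizer $x^\star$ of $g$ has norm at most $3R$. From $\nabla g(x^\star)=0$ and (8), we get $\|v+\frac32x^\star\|\le8\delta R$. A successful output has $\|\hat x-x^\star\|\le\sqrt{2\epsilon}=\delta R$, and hence
$$
\|v+\tfrac32\hat x\|\le R/10. \tag{9}
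$$

**The queries do not reveal $v$.** Fix the algorithm's random seed. A query to $f$ can be answered by one query of the same order to $\psi_v+AH$. We now use the full Gaussian prior, without conditioning on $E$. By Lemma A.3(a), the posterior precision of $v$ is $\frac d{R^2}I+A^{-2}J$. We claim that $A^{-2}J$ has at least $d/2$ eigenvalues at most $d/R^2$.

Suppose $N\le d/2$. By Lemma A.2(a) and the min–max principle, $J$ has at least $d/2$ eigenvalues at most $2N$, even with Hessian queries. The claim follows if $2N\le\tau^2/(C_1^2R^2)$, which (6) ensures.

Suppose $N>d/2$. By Lemma A.2(b), $J$ has at least $d/2$ eigenvalues at most $8N\rho^2/d$. The claim follows if $N\le d\tau^2/(8C_1^2R^2\rho^2)$. This threshold is at least
$$
c\min\Big\{\frac{\tau^2}\epsilon,\ \frac{d\tau^2}{\epsilon(\epsilon+\zeta^2)}\Big\}.
$$
For $C_0\ge4$, the term $d/C_0$ in (6) is at most $N/2$ and can be absorbed into the left side. So (6) suffices here too.

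By Lemma A.3(b), event (9) has probability at most $e^{-d/2}$. Averaging over the seed and dividing by $\Pr(E)$ bounds the average success probability over instances in $E$ by $2e^{-d/2}$. Some instance in $E$ meets this bound. ∎

### B.2 Upper Bounds

We first record a standard SGD estimate. Let $F$ be $\mu$-strongly convex and $2\mu$-smooth. Let $V$ be an unbiased estimator of $\nabla F$ with $\mathbb E\|V\|^2\le b\|\nabla F\|^2+s^2$, where $b\ge1$. For $\gamma\le1/(2\mu b)$, the expected gaps satisfy
$$
\delta_{t+1}\le(1-\gamma\mu)\delta_t+\gamma^2\mu s^2 .
$$
With $\gamma=\min\{1/(2\mu b),a/s^2\}$, a gap of at most $4a$ falls to at most $2a$ in $O(b+s^2/(\mu a))$ steps. Halving $a$ repeatedly reaches expected gap $2\epsilon$ in
$$
O\big(b\log(2+\delta_0/\epsilon)+s^2/(\mu\epsilon)\big) \tag{10}
$$
steps.

**Perturbed SGD.** Take $F=g$, $b=1$ and $s=\sigma$ in (10). This gives the first upper bound in Theorem 6.1. If $\epsilon<\mu\zeta^2$, the first bound implies the second.

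**Algorithm 1.** Let $\epsilon\ge\mu\zeta^2$ and $r=\sqrt{\epsilon/\mu}\ge\zeta$. Let $F(x)$ be the average of $g$ over the ball of radius $r$ around $x$. Then $F$ is $\mu$-strongly convex and $2\mu$-smooth, and $0\le F-g\le\epsilon$. By the divergence theorem,
$$
\mathbb EV=\tfrac dr\,\mathbb E[g(x+r\theta)\theta]=\nabla F(x).
$$
On that ball, $\|\nabla g\|\le B:=\|\nabla F(x)\|+4\mu r$.

The Poincaré inequality $\operatorname{Var}\varphi\le\lambda\,\mathbb E\|\nabla\varphi\|^2$ holds with $\lambda=1/(d-1)$ on the unit sphere and with $\lambda=\zeta^2/d$ for $\mathcal U$. The function $\theta\mapsto g(x+r\theta)-g(x-r\theta)$ is odd and so has mean zero. Therefore, for $\|y-x\|\le r$,
$$
\mathbb E\big(g(x+r\theta)-g(x-r\theta)\big)^2\le\frac{4r^2B^2}{d-1},\qquad\operatorname{Var}_uf(y-u)\le\frac{\zeta^2}d(B^2+\sigma^2).
$$
Conditioning on $\theta$ gives
$$
\mathbb E\|V\|^2\le\frac{d^2B^2}{d-1}+\frac{d\zeta^2}{2r^2}(B^2+\sigma^2)\le6d\|\nabla F\|^2+96d\mu\epsilon+\frac{d\mu\sigma^2\zeta^2}{2\epsilon}.
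$$
Now (10) gives the second upper bound.

Both methods achieve $\mathbb Eg(\hat x)-g^\star\le3\epsilon$. Running them with $\epsilon/9$ in place of $\epsilon$ gives success probability $2/3$, by Markov's inequality. ∎

### B.3 Proof of Theorem 6.1 and Corollary 6.2

The upper bounds were proved in B.2. For the lower bounds, take $\ell^2=\zeta^2/(3C_0\Lambda)$ and $d\ge3C_0\Lambda$. Then $d\ell^2\ge\zeta^2$, and
$$
\mathbb Ee^{-\|u-u'\|^2/(4\ell^2)}=\Big(1+\frac{\zeta^2}{d\ell^2}\Big)^{-d/2}\le2^{-\zeta^2/(2\ell^2)}\le e^{-C_0\Lambda}.
$$
The inequality $d\ell^2\ge\zeta^2$ also gives
$$
\frac{d\tau^2\ell^2}{\epsilon(\epsilon+\mu\zeta^2)}\ge\frac12\min\Big\{\frac{d\tau^2\ell^2}{\epsilon^2},\ \frac{\tau^2}{\mu\epsilon}\Big\}.
$$
Theorem 6.1 follows from Extended Theorem B.1 with $\tau=\sigma/2$. For Corollary 6.2 take $\tau=L\ell/(C_0\sqrt\Lambda)$, and note that every $L$-smooth function has perturbed-gradient variance at most $L^2\zeta^2$.

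Finally, $|f-g|\le L\zeta^2/2$, so the optimality gaps of $f$ and $g$ differ by at most $L\zeta^2$. For $\epsilon\ge2L\zeta^2$, the two tasks are thus equivalent up to a factor 2 in $\epsilon$. In this range $\Phi\le\frac54d$, so the stated lower bound is at most $d/2$ and Hessians are allowed. ∎

### B.4 Linear Rate (Proof of Theorem 6.3)

We nest the construction at geometrically decreasing scales. Assume $\mu=1$. For a large constant $C_1$, and $M$ large in terms of $C_1$, put
$$
\delta=\tfrac1{100},\quad r_k=\delta^{2k}\sqrt{\mathcal G_0},\quad R_k=\delta r_k,\quad\tau=\frac{\sqrt M}{C_1},\quad\rho=\sqrt{M\log M},\quad n=\lfloor\tau^2\rfloor .
$$
Let $K$ be the largest integer with $r_K^2>\epsilon$. Then $cM\log(\mathcal G_0/\epsilon)+1\le Kn\le d/2$.

**Construction.** Let $z_0=0$ and $z_{k+1}=z_k+R_k\theta_k$, with independent $\theta_k\sim\mathcal N(0,I/d)$. Set
$$
x^\star=z_K,\qquad g(x)=\tfrac12\|x\|^2-\langle x^\star,x\rangle .
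$$
Fix a smooth radial cutoff $\beta$ with values in $[0,1]$. It equals 1 on the unit ball, vanishes outside radius 2, and has $\|\nabla\beta\|\le2$. Let $\beta_k(x)=\beta((x-z_k)/r_k)$. Its support lies in the closed ball $B_k=B(z_k,2r_k)$.

Take copies $H^{(j)}$ of $H$, independent of each other and of the centers, and define
$$
H_j(x)=\frac{\tau r_j^2}{\rho\sqrt d}H^{(j)}\Big(\frac{\rho x}{r_j}\Big),\qquad h_j=(\beta_j-\beta_{j+1})H_j,\qquad h_{\rm out}=(1-\beta_0)\langle x^\star,x\rangle,
$$
$$
f=g+h_{\rm out}+\sum_{j=0}^{K-1}h_j .
$$
Let $k(x)$ be the largest $k\le K$ with $x\in B_k$, or 0 if there is none. If $\|x-x^\star\|<r_K$, let $\mathcal U(x)$ be the point mass at 0. Otherwise let $\mathcal U(x)=\mathcal U_{k(x)}$, where $\mathcal U_k$ is uniform on the centered ball of radius $r_{k+1}/10$.

**The good event.** Suppose $\|\theta_k\|\le2$ for all $k$. Then $\|x^\star-z_k\|\le3\delta r_k$, and $\beta_k=1$ on $B_{k+1}$. The support of $h_j$ lies in the shell
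$$
r_{j+1}/2\le\|x-x^\star\|\le3r_j. \tag{11}
$$
Each point lies in at most two of these shells.

Condition on such centers. For $|k-j|\le1$, apply Lemma A.4 to $h_j$ and $\mathcal U_k$ in the coordinates $\rho(x-z_j)/r_j$, using the stationarity of $H^{(j)}$. In these coordinates the cutoff has bounded derivatives and is supported within radius $2\rho$. The smoothing ball has a radius $a\in[c\rho,\rho]$.

Since $\Pr(\|u-u'\|\le a/2)\le2^{-d}$, we have $\alpha^8\le2^{-d}+e^{-a^2/16}\le2e^{-cM}$. For large $M$, the lemma gives, at every point,
$$
|h_j|\le\frac C{C_1}r_j^2,\qquad\|\nabla^2h_j\|\le\frac C{C_1}M\log M, \tag{12}
$$
$$
\|\nabla(h_j)_{\mathcal U_k}\|\le e^{-cM}r_j,\qquad\mathbb E_{u\sim\mathcal U_k}\|\nabla h_j(x-u)\|^2\le C\tau^2r_j^2. \tag{13}
$$
Let $E$ be the event that all $\|\theta_k\|\le2$ and that (12) and (13) hold for all such $j,k$. Then $\Pr(E)\ge1-10Ke^{-d/2}\ge\frac12$.

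**Properties 1 and 2 on $E$.** Property 1 follows from $\|x^\star\|\le3\delta r_0$. The term $h_{\rm out}$ vanishes for $\|x\|\le r_0$, and
$$
|h_{\rm out}|\le\tfrac1{10}(g-g^\star),\qquad\|\nabla h_{\rm out}\|\le15\delta r_0,\qquad\|\nabla^2h_{\rm out}\|\le C.
$$
On the shell (11) we have $g-g^\star\ge\delta^4r_j^2/8$. With (12), this proves property 2 for large $C_1$.

**Property 3 on $E$.** If $\|x-x^\star\|<r_K$, then $f=g$ near $x$ and there is no perturbation, so both assumptions hold.

Otherwise let $k=k(x)$. Then $\|\nabla g(x)\|=\|x-x^\star\|\ge r_{k+1}$. By (11), only the terms $h_j$ with $|j-k|\le1$ can be nonzero near $x-u$, and these satisfy $r_j\le C\|\nabla g(x)\|$.

If $\nabla h_{\rm out}(x-u)\ne0$, then $\|x-x^\star\|\ge0.9r_0$. So in all cases $\|\nabla h_{\rm out}(x-u)\|\le\frac16\|\nabla g(x)\|$. Using (13) and $\mathbb E\nabla g(x-u)=\nabla g(x)$,
$$
\|\nabla f_{\mathcal U(x)}(x)-\nabla g(x)\|\le\big(\tfrac16+Ce^{-cM}\big)\|\nabla g(x)\|\le\tfrac12\|\nabla g(x)\|.
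$$
This is Assumption 5.2. The variance of the perturbed gradient is at most
$$
\mathbb E\|\nabla f(x-u)-\nabla g(x)\|^2\le C\tau^2\|\nabla g(x)\|^2\le4C\tau^2\|\nabla f_{\mathcal U(x)}(x)\|^2 .
$$
For large $C_1$, this is Assumption 5.1.

**A simulated run.** Fix the algorithm's seed and count its output as a final query. Divide the queries into stages $k=0,\dots,K-1$ of at most $n$ queries each.

Put $Y_j=H_j-\langle x^\star,\cdot\rangle$. During stage $k$, a simulator knows $z_0,\dots,z_k$. At each query point it observes the values, gradients and Hessians of $Y_0,\dots,Y_k$. It answers according to the function
$$
\tfrac12\|x\|^2+\sum_{j<k}(\beta_j-\beta_{j+1})Y_j+\beta_kY_k,
$$
and reports $\mathcal U_{k(x)}$, with $k(x)$ computed from $B_0,\dots,B_k$. On $E$, these answers are correct at every $x\notin B_{k+1}$.

Consider any moment of stage $k$ in the simulated run, under the unconditioned prior. Given $z_0,\dots,z_k$, the prior of $x^\star$ is Gaussian with precision at most $d/R_k^2$. The field $Y_j$ has been observed at no more than $(k-j+1)n$ points. In the coordinates $y=\rho x/r_j$, it is a known multiple of
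$$
H^{(j)}(y)-\frac{\sqrt d}{\tau r_j}\langle x^\star,y\rangle .
$$
Apply Lemmas A.3(a) and A.2(a), with envelope $\phi\equiv1$ and conditionally on these centers. The posterior of $x^\star$ is Gaussian. The orthogonal complement of all query points has dimension at least $d/2$. On it, the quadratic form of the posterior precision is at most
$$
\frac d{R_k^2}+\sum_{j\le k}\frac{2(k-j+1)n\,d}{\tau^2r_j^2}\le\frac d{R_k^2}\Big(1+2\delta^2\sum_{i\ge0}(i+1)\delta^{4i}\Big)\le\frac{2d}{R_k^2}.
$$
By Lemma A.3(b), the next query lies within $R_k/10$ of $x^\star$ with probability at most $e^{-d/2}$. The probability that this ever happens is at most $Kne^{-d/2}\le\frac d2e^{-d/2}$.

**Property 4.** On $E$ we have $B_{k+1}\subset B(x^\star,3r_{k+1})\subset B(x^\star,R_k/10)$. So, outside the event just bounded, the simulated and true runs coincide and $\hat x\notin B_K$. Property 2 then gives
$$
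f(\hat x)-f^\star\ge\tfrac14\|\hat x-x^\star\|^2\ge r_K^2>\epsilon .
$$
Averaging over the seed and dividing by $\Pr(E)\ge\frac12$ yields an instance in $E$ with success probability at most $de^{-d/2}$. ∎
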